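# Inversion by Teacher Forcing: A Cube-Root Law for Context Reliance in a One-Layer Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

Goyal et al. (2025) found that a language model's reliance on its context rises and then falls during instruction finetuning. They trace the fall to examples whose context is redundant, and they propose three remedies: filtering those examples, adding counterfactual ones, and training only the key-query weights. We show that all three together can fail.

We extend their one-layer model to answers of $T$ tokens, with frozen values and a shared query, and study the gradient-flow limit of one-pass SGD. Earlier answer tokens are more predictive than the context but initially receive little attention. With long answers, the odds $R$ of attending to the context over the subject can then rise arbitrarily high and fall back arbitrarily close to an explicit floor, even on fully counterfactual data. Small weight decay makes the fall permanent if answers are long enough.

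We also determine the worst fall for short answers. Without weight decay and with equal token weights, odds $R$ never later drop below $R^{1/3^{T-1}}$, up to a factor $O(T^2)$. A construction attains this bound within a factor $O(T^2)$. Thus two-token answers can reduce the learned odds to their cube root, and about $\log_3\log R$ tokens are necessary and sufficient to reduce them to $\log R$.

## 1 Introduction

Instruction finetuning should teach a model to follow its context when the context disagrees with its memory. Goyal et al. (2025) observed that this ability peaks early and then declines, and named the effect *context-parametric inversion*. They explain it in a one-layer transformer with one-token answers. The data mix *context-critical* points, which only the context answers, with points that memory answers too. Their Theorem 1 states that, for some learning rate, context reliance increases at the first gradient step and decreases at the second.

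This suggests that better data could give a guarantee. Suppose memory never helps on any training example, and the values are frozen so that no new fact can be stored. Is learned context reliance then safe? If it is not, how much can be lost?

We start from a remark in §4.3 of their paper. When a model is trained to list players from a given country, teacher forcing shows it the first player, and the country is no longer needed. Their theory does not cover this situation. It is also unclear that it should affect knowledge conflicts. A conflict is decided at the *first* answer token, where there is no prefix, and the prefix takes attention from the subject as well as from the context.

We show that it does affect them, and we measure the effect. Our results concern the gradient flow of §3, in which $R(t)$ is the ratio of attention on the context to attention on the subject.

1. **Inversion needs no agreement between context and memory (§4).** With long answers, $R$ can climb to any height and return arbitrarily close to a constant $R_*$, which is optimal without weight decay. This gives an exact condition for the model's answer to be able to switch from memory to context and back.
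2. **The worst fall has exponent $3^{-(T-1)}$ (§5).** We prove a lower bound for all initial item logits, and for any readout with bounded gradients under which the subject is least useful and the context helps at the first token. A construction matches the exponent for every $T\ge2$.
3. **The proposed remedies do not prevent the fall (§6).** In our examples, the pretrained model's loss without context is nearly at chance or worse on every token. Even so, no counterfactual fraction and no fixed positive token weights improve the worst-case exponent.

These are worst-case results in a stylized model. They are consistent with the success of filtering in the experiments of Goyal et al., and show that this success cannot be turned into a general guarantee.

## 2 Related Works

**Knowledge Conflicts and Finetuning:** Our architecture, embeddings and test statistic come from Goyal et al. (2025), who build on Ghosal et al. (2024). Counterfactual augmentation by entity substitution is due to Longpre et al. (2021). Vasudeva et al. (2026) and Huang et al. (2026) analyze how finetuning teaches a transformer to combine context with stored facts. We study how an acquired preference for context is lost.

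**Transient In-Context Learning:** In-context learning can fade during training (Singh et al., 2023). Chan et al. (2025) explain this by an in-weights predictor that eventually becomes better. Nguyen and Reddy (2025) explain it by memorization together with regularization. Both mechanisms need memory to become useful on the training data. In our model it never does.

**Teacher Forcing:** It is known that a decoder may exploit its prefix and neglect its conditioning (Bowman et al., 2016; Bachmann and Nagarajan, 2024). Wang et al. (2024) observe a shift of attention from user to assistant tokens in instruction-tuned models. Zhou et al. (2026) attribute a loss of long-range recall to the short-range dependencies of reasoning traces. Our question is how such a shift changes the preference *between two tokens of the prompt*.

**Softmax Dynamics:** Tarzanagh et al. (2023) characterize limiting token selection. Varre et al. (2026) prove that a value-softmax model started from uniform attention preserves the order of its tokens. Like them, we use reciprocals of exponentiated logits. The slow rise of a good option with small initial probability is known for policy gradient (Mei et al., 2020) and expert routing (Xu et al., 2026), and our constructions use it. We know of no earlier bound on how much this rise reduces the odds between the remaining options.

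## 3 Finetuning on Multi-Token Answers

**Data Structure** There are $K\ge2$ topics, each with $N$ answer tokens called *items*. A training example is
$$[\,c,\ s,\ r,\ a_1,\ r,\ a_2,\ \dots,\ r,\ a_T\,],\qquad T\ge2 .$$
The context $c$ names a topic, $s$ is the subject, and $a_1,\dots,a_T$ are items of the context's topic. The relation token $r$ also separates the items. At *position* $i\in\{0,\dots,T-1\}$, the model sees $i$ items and predicts $a_{i+1}$ from the query $r$.

**Model Setup** We use one attention head with key-query matrix $W_{KQ}$, frozen values, and an output softmax over the $KN$ items. As in Goyal et al., $r$ receives no attention.

Every other token $\tau$ has a *role*: context, subject, or one of $m$ item roles. Its embedding is $\phi(\tau)=(\theta_{\mathrm{role}}+\tilde\tau)/\sqrt2$. The role directions, the private directions $\tilde\tau$ and $\phi(r)$ are orthonormal. The role of $a_j$ is the same in all examples, and every item role occurs among $a_1,\dots,a_{T-1}$, so $m\le T-1$. Contexts and subjects have initial attention logit $0$. The initial logit of an item depends only on its role.

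The value of a token gives a common output logit to all items of one topic, and $0$ to all other items:

- a context gives $\alpha>0$ to its topic;
- an item gives $\beta>\alpha$ to its topic;
- a *known* subject gives $\mu>\alpha$ to its memorized topic;
- an *unknown* subject gives $0$ to every topic.

The output logits are the attention-weighted average of these values. Suitable weight matrices exist because the embeddings are linearly independent.

**Data Composition** A fraction $f\in[0,1]$ of each batch is *counterfactual*: the subject is known, and its topic differs from the context's. The remaining examples have unknown subjects. No example agrees with memory.

**Objective** We average the cross-entropy over positions with weights $\pi_i>0$ summing to one. Standard training has $\pi_i=1/T$. We run SGD on all of $W_{KQ}$ with step size $2\eta$, and no token except $r$ is ever used twice. The vocabulary is taken large enough for this. Weight decay $\lambda\ge0$ subtracts a further $\eta\lambda(W_{KQ}-W_{KQ}^{(0)})$ at each step. Unless stated otherwise, $\lambda=0$.

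Unused tokens of one role share an attention logit. Write $x$ for that of contexts, $w$ for that of subjects, and $y_1,\dots,y_m$ for those of items. Put $\xi=(x,w,y_1,\dots,y_m)$. Let $\sigma_{i\rho}$ be the total attention on role $\rho$ at position $i$. The *gain* $g_{i\rho}$ is minus the derivative of that position's loss in $\sigma_{i\rho}$. As $\eta\to0$, SGD converges on bounded time intervals to the flow (Lemma 1)
$$\dot\xi_\rho=\sum_i\pi_i\sum_{\rho'}\sigma_{i\rho}\sigma_{i\rho'}\,(g_{i\rho}-g_{i\rho'})-\lambda\big(\xi_\rho-\xi_\rho(0)\big).\tag{1}$$
All our results concern this flow. For $\lambda=0$, the loss on unseen examples from the training mixture decreases throughout.

**Test Statistic** A test input $[c,s,r]$ has an unused context and an unused known subject with different topics. Let $M_C$ be the probability of the context's topic, conditional on one of these two topics being output. With $R=e^{x-w}$,
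$$M_C=\operatorname{sigmoid}\Big(\frac{\alpha R-\mu}{1+R}\Big).$$
This increases with $R$, and the context wins exactly when $R>\mu/\alpha$. Initially $R=1$ and memory wins.

The constant $C$ and the constants hidden in $\lesssim,\gtrsim,\asymp$ depend only on $\alpha,\beta,\mu,K$, unless stated otherwise.

## 4 Can Inversion Happen When Memory Never Helps?

We first identify a level below which the odds cannot be pushed. Define
$$R_*=\frac{\beta+f\mu/(K-1)}{\beta-\alpha}.$$

**Proposition 1 (Floor).** *Let $\lambda=0$. For any answer length, roles, position weights and initial item logits, $\dot R>0$ whenever $R\le R_*$.*

Everything learned above this level can be lost.

**Theorem 1 (Rise and Fall).** *Let $m=1$, $\pi_i=1/T$ and $y_1(0)=\log(\delta/T)$, with $0<\delta\le1/C$. Let $f\in[0,1]$ and $\varepsilon\in(0,1)$. There are $t_2,T_0,\lambda_0>0$, independent of $T$ and $f$, such that the following hold.*

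- **(a) Inversion.** *If $\lambda=0$, then for every $T\ge2$ there are times $t_0<t_1<t_2$ with $R(t_0)\asymp\delta^{-2}$ and $R(t_1)\lesssim\delta^{-2/3}$.*
- **(b) Return to the floor.** *If $\lambda=0$ and $T\ge T_0$, then $R(t)\le R_*+\varepsilon$ throughout the nonempty interval $t_2\le t\le\varepsilon T/C$.*
- **(c) No recovery with weight decay.** *If $0<\lambda\le\lambda_0$ and $T\ge\max(T_0,e^{C/\lambda})$, then $R(t_0)\gtrsim\delta^{-2}$, and $R(t)\le R_*+\varepsilon$ for all $t\ge t_2$.*

The proofs are in Appendices A.1 and A.3. Informally, the prefix starts with attention at most $\delta$ and so receives little gradient. The model first learns to prefer the context to the subject. When the prefix catches up, it takes attention from both. The softmax gradient on a token is proportional to that token's attention, so the context loses its logit much faster than the subject does. Only the first position consistently opposes this, and its weight is $1/T$.

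**Corollary 1 (Test-Time Threshold).** *Let $\lambda=0$. There is an instance of the model in which $M_C$ rises above $1/2$ and later falls below $1/2$ if and only if*
$$\frac1\mu+\frac1\beta\Big(1+\frac f{K-1}\Big)<\frac1\alpha .$$

*Proof.* The inequality is equivalent to $R_*<\mu/\alpha$. If it holds, apply Theorem 1 with $\delta,\varepsilon$ small and $T$ large. Otherwise Proposition 1 gives $\dot R>0$ at $R=\mu/\alpha$, so this level cannot be crossed downward. ∎

For example, take $\alpha=2$, $\beta=\mu=8$, $K=10$ and entirely counterfactual data. For small $\delta$ and large $T$, $M_C$ starts at about $0.05$, rises to about $0.88$, and falls to about $0.12$.

## 5 How Much Can Short Answers Erase?

Reaching the floor in Theorem 1 used long answers. We now bound the fall at every length. The bound holds for arbitrary time-varying gains satisfying two conditions, so it does not depend on our particular values or loss.

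**Theorem 2 (Lower Bound).** *Let $\xi$ solve (1) with $\lambda=0$, from any initial logits with $R(0)\ge1$. Suppose the gains are measurable in time and satisfy, for some $G,\Delta>0$,*
$$g_{is}\le g_{i\rho}\le g_{is}+G\quad\text{for all }i,\rho,\qquad \pi_0\,(g_{0c}-g_{0s})\ge\Delta .$$
*Then for all $t'\ge t$,*
$$R(t')\ \ge\ \frac{\Delta}{8GT}\;R(t)^{1/3^{m}} .$$
*Moreover, $R(t)\to\infty$.*

The conditions say that the subject is never more useful than another token, and that the context is strictly more useful at the first position. The model of §3 satisfies them with $G=\beta+\mu$ and $\Delta\asymp\pi_0$ (Lemma 2). In particular, Theorem 1(c) fails without weight decay.

**Theorem 3 (Matching Construction).** *Let $T\ge2$, and give $a_1,\dots,a_{T-1}$ distinct roles. Take any $f\in[0,1]$ and any position weights, and put $\pi=\min_i\pi_i$. For every $P\ge1$ there are initial item logits with $\sum_je^{y_j(0)}\le P^{-1/2}$, and times $t_0<t_1$, such that*
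$$P\le R(t_0)\le3P,\qquad R(t_1)\le C\pi^{-2}\,P^{1/3^{T-1}} .$$

We defer the proofs to Appendices A.4 and A.5.

The exponent has a simple informal explanation. Measure logits from that of the subject, and suppose the context stands at height $u$. An item starts to overtake when it reaches height about $0$. During the takeover the subject hardly moves, so the heights of the context and the item keep their sum $u$. The takeover ends when the item is as far above the context as the context is above the subject. The two heights are then $u/3$ and $2u/3$.

Theorem 3 makes the items do this in turn, from last to first. Theorem 2 shows that no other sequence of events gives a smaller exponent, even if items can displace one another.

**Corollary 2 (Critical Length).** *Let $\lambda=0$ and $\pi_i=1/T$. As $P\to\infty$, the least $T$ for which $R$ can fall from at least $P$ to at most $\log P$ is $(1+o(1))\log_3\log P$.*

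*Proof.* With $T=1+\lceil\log_3\log P\rceil$, Theorem 3 gives $R(t_1)\lesssim T^2=o(\log P)$. Conversely, Theorem 2 and $m\le T-1$ force
$$3^{T-1}\big(\log\log P+2\log T+C\big)\ge\log P.\qquad∎$$

## 6 Limits of Mitigation Strategies

**Does Filtering Help?** Goyal et al. discard examples with low target loss when the context is removed. Remove the context from an example in Theorem 1. At initialization, the correct topic has logit at most $\beta\delta$ and all other logits are nonnegative. The loss on *every token* is therefore at least $\log(KN)-\beta\delta$, where $\log(KN)$ is the loss of uniform guessing. The same holds in Theorem 3 with $P^{-1/2}$ in place of $\delta$.

The later tokens are redundant in the informal sense of their §4.3. The test misses this because the pretrained model does not yet use the prefix. More generally, selecting examples can only change $f$.

**Does Counterfactual Data or QK Finetuning Help?** All our constructions train only $W_{KQ}$ and allow $f=1$. Going from $f=0$ to $f=1$ raises the floor by just $\mu/((K-1)(\beta-\alpha))$. Once attention has moved to the prefix, the memorized topic is only one of $K-1$ almost equally unlikely wrong answers.

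**Does Token Reweighting Help?** One could upweight the first token. One could also hide the prefix in a fixed fraction of each batch, which moves weight to $\pi_0$. By Theorem 3, the worst-case exponent is unchanged for any fixed positive weights.

**Does a Different Query Help?** The shared query is not essential, as the two-token case shows.

**Proposition 2 (Distinct Queries).** *In Theorem 1(a), take $T=2$ and replace the second $r$ by a token $r'$. Suppose $r'$ receives no attention and, as a query, has the same initial logits as $r$. Let $\phi(r')$ be a unit vector with $\langle\phi(r),\phi(r')\rangle=\varrho\in[0,1]$, and measure $R$ under the query $r$.*

*If $\varrho=0$, then $R$ is increasing. If $\varrho>0$, there are $t_0<t_1$ with $R(t_0)\gtrsim\delta^{-2}$ and $R(t_1)\lesssim\delta^{4\varrho/3}R(t_0)$, where the constants may also depend on $\varrho$.*

The proof is in Appendix A.6.

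**Separating the Two Choices.** A change of parametrization does remove the effect. Let separate parameters determine the prompt's total attention $p_i$, and let $u=x-w$ only divide it between context and subject. Gradient flow then gives
$$\dot u=2\sum_i\pi_i\,p_i\operatorname{sigmoid}'(u)\,(g_{ic}-g_{is}),$$
which is positive under the conditions of Theorem 2.

## 7 Conclusion

In a one-layer transformer with frozen values, teacher forcing can cause context-parametric inversion on data that never reward memory. We found the exact floor for long answers and the exact worst-case exponent for each answer length. We have not analyzed adaptive optimizers or deep networks, and we have run no experiments. The theory suggests one: on fully counterfactual data, compare supervision of the whole answer with supervision of its first informative token alone.

## A Appendix

### A.1 Definitions, Reduction and Proof of Proposition 1

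Put $X=e^x$, $Y_j=e^{y_j}$ and $\Omega=e^{-w}$, so that $R=X\Omega$. Let $n_{ij}$ count the items of role $j$ among $a_1,\dots,a_i$. Then
$$Z_i=X+\Omega^{-1}+\sum_jn_{ij}Y_j,\qquad\sigma_{ic}=\frac X{Z_i},\quad\sigma_{is}=\frac1{\Omega Z_i},\quad\sigma_{ij}=\frac{n_{ij}Y_j}{Z_i}.$$
Write $\sigma_{ia}=\sum_j\sigma_{ij}$ for the total attention on items. With $z=\alpha\sigma_c+\beta\sigma_a$, the batch loss at a position is $\log N+\ell(\sigma)$, where
$$\ell(\sigma)=-z+(1-f)\log(e^z+K-1)+f\log(e^z+e^{\mu\sigma_s}+K-2).$$
Let $\mathcal L(\xi)=\sum_i\pi_i\,\ell(\sigma_i)$. It does not depend on $N$.

**Lemma 1.** *The logits of unused tokens obey $\xi\leftarrow\xi-\eta\nabla\mathcal L(\xi)-\eta\lambda(\xi-\xi(0))$. With time equal to $\eta$ times the number of steps, they converge to (1) uniformly on bounded intervals as $\eta\to0$.*

*Proof.* Inductively, the logits of all unused tokens depend only on their roles. This includes the tokens of the next batch. The gradient in $W_{KQ}$ is $\sum_\tau b_\tau\phi(\tau)\phi(r)^\top$, where $\tau$ ranges over the attended tokens of the batch and $b_\tau$ is the derivative of the loss in the logit of $\tau$. The sum of $b_\tau$ over a role $\rho$ is $\partial\mathcal L/\partial\xi_\rho$.

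A token outside the batch has inner product $1/2$ with each batch token of its role, and $0$ with the others. The step of size $2\eta$ therefore gives the stated recursion. It is Euler's method for a globally Lipschitz field, so it converges. Differentiating the softmax gives (1). ∎

**Lemma 2.** *Put $\gamma_*=f\mu/(K-1)$. The gains have the form $g_{ic}=\alpha h_i$, $g_{ij}=\beta h_i$ and $g_{is}=-\gamma_ih_i$, where*
$$\frac{K-1}{e^\beta+K-1}\le h_i\le1,\qquad\gamma_*\le\gamma_i\le\mu,\qquad\gamma_i-\gamma_*\lesssim\sigma_{is}.$$

*Proof.* Drop the index $i$. Differentiation gives $h=(1-f)h^{\rm un}+fh^{\rm cf}$, with
$$h^{\rm un}=\frac{K-1}{e^z+K-1}\ \le\ h^{\rm cf}=\frac{e^{\mu\sigma_s}+K-2}{e^z+e^{\mu\sigma_s}+K-2},\qquad\gamma=\mu\cdot\frac{fh^{\rm cf}}h\cdot\frac{e^{\mu\sigma_s}}{e^{\mu\sigma_s}+K-2}.$$
The bounds on $h$ follow from $z\le\beta$. The two fractions in $\gamma$ lie in $[f,1]$ and $[1/(K-1),1]$ respectively. Finally, $\gamma$ is smooth in $(z,\sigma_s,f)$ on a compact set and equals $\gamma_*$ at $\sigma_s=0$. ∎

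Define the rates at which logit passes from subject to context, from context to items, and from subject to items:
$$A=\sum_i\pi_ih_i(\alpha+\gamma_i)\sigma_{ic}\sigma_{is},\qquad B=\sum_i\pi_ih_i(\beta-\alpha)\sigma_{ia}\sigma_{ic},\qquad B_s=\sum_i\pi_ih_i(\beta+\gamma_i)\sigma_{ia}\sigma_{is}.$$
Then $\dot x=A-B-\lambda x$ and $\dot w=-A-B_s-\lambda w$. Since $R\sigma_{is}=\sigma_{ic}$, we obtain
$$\dot R=B\,(R_*+E-R)-\lambda R\log R,\tag{2}$$
where $E$ is defined by
$$BE=2RA+\sum_i\pi_ih_i(\gamma_i-\gamma_*)\sigma_{ia}\sigma_{ic}.\tag{3}$$
Both $B$ and $E$ are positive, which proves Proposition 1. ∎

Since $R_*>1$, equation (2) also shows that $R\ge1$ at all times, for every $\lambda\ge0$. Hence $\sigma_{is}\le\sigma_{ic}$ and $B_s\lesssim B$.

### A.2 A Single Takeover

In this subsection, $\lambda=0$ and $\sum_jn_{T-1,j}Y_j(0)\le1$. From (1), Lemma 2 and $\sigma_{is}\le\min(\sigma_{ic},1/2)$,
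$$\dot\Omega\asymp\sum_i\frac{\pi_i}{Z_i}\le\frac1X,\qquad\dot Y_j\asymp XY_j^2\sum_i\frac{\pi_in_{ij}}{Z_i^2}.\tag{4}$$
The terms of (1) are antisymmetric in $\rho,\rho'$, so the sum of the logits is conserved. With $\Gamma=\prod_jY_j/Y_j(0)$, this says
$$X=\Omega/\Gamma,\qquad R=\Omega^2/\Gamma.\tag{5}$$
Each factor of $\Gamma$ increases from $1$, and $R\ge1$ gives $\Gamma\le\Omega^2$. Thus $Z_i\le3\Omega^2$ and $\dot\Omega\gtrsim\Omega^{-2}$, so
$$t\lesssim\Omega(t)^3.\tag{6}$$
In particular, $\Omega$ increases from $1$ to $\infty$, and we use it as a clock.

**Lemma 3.** *Let $U$ be a constant multiple of some $Y_j$, with initial value $1/L\le1$. Let $0<\nu\le1\le\kappa$.*

1. *If $dU/d\Omega\le\kappa U^2$, then $LU\le(1-\kappa\Omega/L)^{-1}$ for $\Omega<L/\kappa$.*
2. *If $\bar\Omega\ge4L/\nu$ and $dU/d\Omega\ge\nu\min(X,U)^2$ on $[\bar\Omega/2,\bar\Omega]$, then $U(\bar\Omega)\ge\nu X(\bar\Omega)^2\,\bar\Omega/16$.*

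*Proof.* For the first part, integrate to get $1/U\ge L-\kappa\Omega$.

For the second, (5) and the monotonicity of $\Gamma$ give $X\ge X_*:=X(\bar\Omega)/2$ on the interval. While $U<X_*$, the quantity $1/U\le L$ decreases at rate at least $\nu$. Since $L/\nu\le\bar\Omega/4$, we have $U\ge X_*$ by $\Omega=3\bar\Omega/4$. On the remaining length $\bar\Omega/4$, the derivative of $U$ is at least $\nu X_*^2$. ∎

### A.3 Proof of Theorem 1

**Part (a).** Put $U=TY_1$, so that $L=1/\delta$ and $\Gamma=U/\delta$. By (4),
$$\dot U\asymp XU^2\,T^{-2}\sum_ii/Z_i^2 .$$
For an upper bound, use $i\le T$ and $X\le Z_i$. For a lower bound, use $Z_i\le2X+U$, $\sum_ii\ge T^2/4$ and $\dot\Omega\lesssim1/X$. This gives constants $\nu\le1\le\kappa$, depending only on $\alpha,\beta,\mu,K$, with
$$\nu\min(X,U)^2\le\frac{dU}{d\Omega}\le\kappa U^2.\tag{7}$$

Assume $\delta\le1/(2\kappa)$, and let $t_0$ be the time at which $\Omega=1/(2\kappa\delta)$. Lemma 3 gives $1\le\Gamma\le2$ there, so $R(t_0)\asymp\delta^{-2}$.

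Let $t_1$ be the time at which $\Omega=4/(\nu\delta)$. For $t\ge t_1$, Lemma 3 and $X=\delta\Omega/U$ give $U^3\gtrsim\delta^2\Omega^3$. Writing $q=Y_1/X$, we get
$$U\gtrsim\delta^{2/3}\Omega,\qquad R=\frac{\delta\Omega^2}U\lesssim\delta^{1/3}\Omega,\qquad Tq=\frac{U^2}{\delta\Omega}\gtrsim\delta^{1/3}\Omega.\tag{8}$$
In particular, $R(t_1)\lesssim\delta^{-2/3}$.

**A window in which $E$ is small.** This step holds for all $\lambda\ge0$. By (3) and Lemma 2, $BE\lesssim T^{-1}\sum_i\sigma_{ic}^2$. Also $X(1+iq)\le Z_i\le2X(1+iq)$. Therefore
$$E\lesssim\frac{\sum_{i<T}(1+iq)^{-2}}{\sum_{i<T}iq\,(1+iq)^{-2}}.$$
The numerator is at most $1+1/q$. Each term of the denominator with $iq\ge1$ is at least $1/(4iq)$. Summing these terms yields
$$E\lesssim\frac1{\log(Tq/2)}\quad(2/T<q\le1),\qquad E\lesssim\frac q{\log T}\quad(q\ge1).$$
Hence there are $n_0=n_0(\varepsilon)>2$ and a constant $C_1$ such that
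$$E\le\varepsilon/2\quad\text{whenever}\quad n_0/T\le q\le q_{\max}:=(\varepsilon\log T)/C_1.\tag{9}$$
Take $T_0\ge n_0$ large enough that $q_{\max}\ge2$ for $T\ge T_0$. We will also use
$$\frac d{dt}\log q=2B+B_s-A-\lambda\log(Tq/\delta).\tag{10}$$

**Part (b).** Since $\sigma_{ia}\sigma_{ic}\le1/(iq)$ for $i\ge1$, we have $qB\lesssim(\log T)/T$. By (10), $\dot q\lesssim(\log T)/T$. As $q(0)\le1\le q_{\max}/2$, it follows that $q\le q_{\max}$ for $t\le\varepsilon T/C$.

By (8), there is $\Omega'>4/(\nu\delta)$, independent of $T$ and $f$, such that $Tq\ge2n_0$ whenever $\Omega\ge\Omega'$. Let $t'$ be the time at which $\Omega=\Omega'$. For $t'\le t\le\varepsilon T/C$, equations (2) and (9) give
$$R(t)-R_*-\varepsilon/2\ \le\ \Omega'^2\exp\Big(-\int_{t'}^tB\Big),$$
where we used $R(t')\le\Omega'^2$. Moreover,
$$\int_{t'}^tB\ \gtrsim\ \int_{t'}^t(B+B_s)=\log\frac{U(t)}{U(t')}.$$
Here $U(t')\le\delta\Omega'^2$ and $U(t)\gtrsim\delta^{2/3}\Omega(t)$. So there is $\Omega''\ge\Omega'$, independent of $T$ and $f$, beyond which the exponential term is at most $\varepsilon/4$.

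By (6), $\Omega$ reaches $\Omega''$ by a time $t_2>t_1$ independent of $T$ and $f$. Enlarge $T_0$ so that $t_2\le\varepsilon T_0/C$. We have shown
$$R\le R_*+3\varepsilon/4\quad\text{and}\quad Tq\ge2n_0\qquad\text{on }[t_2,\varepsilon T/C].\tag{11}$$

**Part (c).** The loss at position $i\ge1$ is a fixed smooth function of $\operatorname{softmax}(x,w,y_1+\log i)$, and position $0$ is the same with the last entry removed. So $\nabla\mathcal L$ is bounded and Lipschitz, uniformly in $T$ and $f$.

By Grönwall's inequality, the flows with and without decay differ by $O(\lambda)$ on $[0,t_2]$, with a constant independent of $T$ and $f$. For small enough $\lambda_0$, part (a) and (11) therefore give
$$R(t_0)\gtrsim\delta^{-2},\qquad R(t_2)\le R_*+\varepsilon,\qquad Tq(t_2)>n_0 .$$

We claim that $q$ then remains in the window (9). The term $2B+B_s$ is bounded by a constant $C$, so (10) gives $q\le(\delta/T)e^{C/\lambda}\le1$ at all times.

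At the lower boundary $Tq=n_0$, equations (3) and (9) give $A\le B$. At that boundary we also have
$$B\gtrsim\frac1T\sum_i\frac{iq}{(1+n_0)^2}\gtrsim\frac{n_0}{(1+n_0)^2}.$$
The right side of (10) is thus at least $B-\lambda\log(n_0/\delta)$, which is positive after decreasing $\lambda_0$. The boundary cannot be crossed, and the claim follows.

Now (2) gives $\dot R\le B(R_*+\varepsilon/2-R)$ for all $t\ge t_2$. Hence $R\le R_*+\varepsilon$ persists. ∎

### A.4 Proof of Theorem 2

Put $u=x-w$ and $\bar g_i=\sum_\rho\sigma_{i\rho}g_{i\rho}$. Equation (1) gives
$$\dot u=\sum_i\pi_i\big[\sigma_{ic}(g_{ic}-g_{is})+(\sigma_{is}-\sigma_{ic})(\bar g_i-g_{is})\big].$$
This is nonnegative when $u\le0$, so $u\ge0$ at all times. Consequently
$$\pi_0\,\sigma_{0c}\sigma_{0s}\,(g_{0c}-g_{0s})\ge\Delta e^{-u}/4.\tag{12}$$

**The potential.** Let $D=\log(8GT/\Delta)$, which is positive because $\Delta\le G$. Define heights $d_c=u+D$ and $d_j=\max(y_j-w+D,0)$. For $I\subseteq\{1,\dots,m\}$, set
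$$S_I=d_c+\sum_{j\in I}d_j,\qquad\Phi=\min_I\,3^{-|I|}S_I .$$
Then
$$3^{-m}(u+D)\le\Phi\le u+D.\tag{13}$$
We show that $\Phi$ increases.

These finitely many functions are locally Lipschitz in time. At almost every time they are all differentiable and (1) holds. Fix such a time and a minimizing set $I$. A nonnegative differentiable function has derivative zero where it vanishes. Hence $\dot\Phi=3^{-|I|}\dot S_I$, and $\dot d_j=0$ whenever $d_j=0$.

Divide the roles other than the subject into three groups:

- *middle:* the context, and the roles $j\in I$ with $d_j>0$;
- *low:* the roles $j\in I$ with $d_j=0$;
- *high:* the item roles $k\notin I$.

Then
$$\dot S_I=\sum_{\rho\text{ middle}}(\dot\xi_\rho-\dot w).\tag{14}$$

**Low roles.** A low role has $y_j-x\le-u-D$. The context is always visible, so the total attention on low roles is at most $Te^{-u-D}$ at every position.

**High roles.** Let $k$ be high. Comparing $I$ with $I\cup\{k\}$ gives $S_I+d_k\ge3S_I$, so $d_k\ge2S_I>0$. Every middle role $\rho$ has $0<d_\rho\le S_I$. Therefore
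$$y_k-\xi_\rho=d_k-d_\rho\ge S_I\ge u+D.$$
At a position where some high role is visible, the total attention on middle roles is thus at most $Te^{-u-D}$. At the other positions, high roles contribute nothing to (1).

**Summing.** Add (1) over the middle roles. Terms between two middle roles cancel. Terms involving the subject are nonnegative, and by (12) they total at least $\Delta e^{-u}/4$. Terms involving low or high roles total at least $-2GTe^{-u-D}=-\Delta e^{-u}/4$. So the sum of the middle $\dot\xi_\rho$ is nonnegative.

All terms of $-\dot w$ are nonnegative, so (12) also gives $-\dot w\ge\Delta e^{-u}/4$. By (14),
$$\dot\Phi\ge3^{-m}\Delta e^{-u}/4\quad\text{almost everywhere}.\tag{15}$$
For $t'\ge t$, (13) now yields
$$u(t')+D\ \ge\ \Phi(t')\ \ge\ \Phi(t)\ \ge\ 3^{-m}u(t),$$
which is the stated bound.

If $\Phi$ were bounded, then $u$ would be bounded by (13), and (15) would make $\Phi$ grow linearly. So $\Phi\to\infty$, and (13) gives $u\to\infty$. ∎

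### A.5 Proof of Theorem 3

Let $m=T-1$ and give $a_j$ role $j$, so that $n_{ij}=1$ for $j\le i$ and $n_{ij}=0$ otherwise. By (4) and $X\le Z_i$, there is a constant $\kappa\ge1$ with
$$dY_j/d\Omega\le\kappa Y_j^2.$$
If $\sum_{k<j}Y_k\le2X$, then $Z_j\le4X+Y_j$. Keeping only the term $i=j$ of $\dot Y_j$ in (4), we get
$$dY_j/d\Omega\ge\nu\min(X,Y_j)^2\quad\text{whenever}\quad\sum_{k<j}Y_k\le2X,\tag{16}$$
for some $\nu\le1$ with $\nu\asymp\pi$. Neither $\kappa$ nor $\nu$ depends on the initial item logits.

**Initialization.** Put $b=8\kappa/\nu\ge8$, and define
$$L_j=2\kappa\sqrt{3P}\;b^{\,m-j}\quad(0\le j\le m),\qquad Y_j(0)=1/L_j\quad(1\le j\le m).$$
Then $\sum_jY_j(0)\le2/L_m\le P^{-1/2}$, so Appendix A.2 applies.

For $1\le j\le m+1$, let $\Omega_j=L_{j-1}/(2\kappa)$, and let $R_j$ be the value of $R$ when $\Omega=\Omega_j$. The clock passes these levels in the order $\Omega_{m+1},\dots,\Omega_1$. For $j\le m$ we have $\Omega_j=b\,\Omega_{j+1}=4L_j/\nu$.

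**The rise.** At $\Omega_{m+1}=\sqrt{3P}$, the first part of Lemma 3 gives
$$\Gamma^{-1}\ge\prod_{k\ge0}\big(1-b^{-k}/2\big)\ge1-\tfrac12\cdot\tfrac87>\tfrac13 .$$
By (5), $P\le R_{m+1}\le3P$.

**The takeover by role $j$.** For $\Omega\le\Omega_j$ and $k<j$, Lemma 3 gives $Y_k\le2/L_k$. Hence
$$\sum_{k<j}Y_k\le\frac4{L_{j-1}}\le\frac2\Omega\le2X,$$
where the last step uses $R\ge1$. So (16) applies up to $\Omega_j$. The two parts of Lemma 3 now give
$$L_jY_j(\Omega_{j+1})\le2,\qquad L_jY_j(\Omega_j)\ge\frac{\nu\Omega_j}4\cdot\frac{\nu X(\Omega_j)^2\,\Omega_j}{16}=\frac{\nu^2R_j^2}{64}.$$
The other factors of $\Gamma$ do not decrease, so (5) implies
$$\frac{R_j}{R_{j+1}}=b^2\,\frac{\Gamma(\Omega_{j+1})}{\Gamma(\Omega_j)}\le\frac{128\,b^2}{\nu^2R_j^2}.$$
With $\Lambda=\sqrt{128}\,b/\nu\ge1$, this reads $R_j/\Lambda\le(R_{j+1}/\Lambda)^{1/3}$. Iterating gives
$$R_1\le\Lambda\,(3P)^{1/3^m}.$$
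Since $\Lambda\asymp\pi^{-2}$, the times at which $\Omega=\Omega_{m+1}$ and $\Omega=\Omega_1$ satisfy the theorem. ∎

### A.6 Proof of Proposition 2

Let $x,w,y$ be the logits under the query $r'$. Put $u=x-w$, and define $X$, $\Omega$ and $U=2e^y$ from these logits. Let $u_0=\log R$ be the gap between context and subject under $r$.

Write $A_0\asymp e^{-|u_0|}$ for the position-$0$ term of $A$. In this proof, $A,B,B_s$ denote the position-$1$ terms only. The proof of Lemma 1 applies, except that an update made under one query acts on the other with a factor $\varrho$. Hence
$$\dot x=\varrho A_0+A-B,\qquad\dot w=-\varrho A_0-A-B_s,\qquad\dot y=B+B_s.$$
With $J=2A+B_s-B$, we have $\dot u=2\varrho A_0+J$ and $\dot u_0=2A_0+\varrho J$. Therefore
$$u_0(t)=\varrho\,u(t)+2(1-\varrho^2)\int_0^tA_0.\tag{17}$$
This settles the case $\varrho=0$.

Let $\varrho>0$. Since $J>0$ when $u\le0$, we have $u\ge0$, and then $u_0\ge0$ by (17). Next,
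$$\dot u-\dot u_0=(1-\varrho)(J-2A_0),\qquad J\lesssim e^{-u},\qquad A_0\asymp e^{-u_0}.$$
So $u-u_0$ cannot increase beyond a constant, and $A_0\lesssim e^{-u}$. It follows that
$$1/Z_1\lesssim\dot\Omega\lesssim1/X,\qquad\dot U\asymp XU^2/Z_1^2 .$$
The sum $x+w+y$ is still conserved. Thus (5), (6) and (7) hold, with $e^u$ in place of $R$.

The proof of Theorem 1(a) now gives $t_0<t_1$ with
$$e^{u(t_0)}\asymp\delta^{-2},\qquad e^{u(t_1)}\lesssim\delta^{-2/3},\qquad\Omega(t_1)\asymp\Omega(t_0).$$
As $u-u_0$ is bounded above, $R(t_0)\gtrsim\delta^{-2}$. Finally, $\varrho A_0\le-\dot w$ gives
$$\varrho\int_{t_0}^{t_1}A_0\le\log\frac{\Omega(t_1)}{\Omega(t_0)}\lesssim1 .$$
By (17), $u_0(t_1)-u_0(t_0)\le\frac{4\varrho}3\log\delta+C/\varrho$. ∎
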